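# A short proof of the affine hull theorem for the DR-AOV formulation of the routing and spectrum allocation problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertero and Marenco based their polyhedral study of the DR-AOV model for routing and spectrum allocation on a minimal equation system. This system applies when the number of slots exceeds the minimum feasible number by at least twice the largest volume. We give a short, self-contained proof of their theorem under the same bound, using one averaging argument and four moves of at most two demands. We also specify the redundant flow equations and the connectivity term needed in the dimension formula. With three and four times the largest volume to spare, respectively, the same moves characterize the single and double clique inequalities that induce facets. In particular, the covering conditions stated for these two families are not sufficient in general.

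*Keywords:* routing and spectrum allocation; affine hull; facets

## 1. Introduction

In a flex-grid optical network, each connection needs a route and a range of consecutive frequency slots, and connections sharing a fiber need disjoint ranges. Making these choices is the *routing and spectrum allocation* (RSA) problem.

An instance consists of a digraph $G=(V,E)$, slots $0,\dots,\bar s-1$, and a set $D$ of demands. Demand $d$ has a source $s(d)$, a target $t(d)\ne s(d)$, and a positive integer volume $v(d)$. We write $\Delta:=\max_d v(d)$ and $v(T):=\sum_{d\in T}v(d)$ for $T\subseteq D$.

Once the routes are fixed, RSA becomes interval coloring, whose polytopes were studied by Marenco and Wagler [4, 5, 6]. The DR-AOV model of Bertero, Bianchetti and Marenco [2] combines the ordering variables of that problem with flow variables. Its *solutions* are the vectors $(y,l,x)$, with $y,x$ binary and $l$ integer, such that

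$$\sum_{e\in\delta^-(u)}y_{de}-\sum_{e\in\delta^+(u)}y_{de}=\begin{cases}-1&u=s(d)\\ 1&u=t(d)\\ 0&\text{otherwise}\end{cases}\qquad u\in V,\ d\in D,\tag{1}$$

$$x_{dd'}+x_{d'd}\ge y_{de}+y_{d'e}-1\qquad d\ne d',\ e\in E,\tag{2}$$

$$l_d+v(d)\le l_{d'}+\bar s\,(1-x_{dd'})\qquad d\ne d',\tag{3}$$

$$0\le l_d\le \bar s-v(d)\qquad d\in D.\tag{4}$$

Here $\delta^-(u)$ and $\delta^+(u)$ are the sets of arcs entering and leaving $u$. Demand $d$ occupies the $v(d)$ slots starting at $l_d$. Setting $x_{dd'}=1$ forces $d$ to lie entirely below $d'$, and two demands sharing an arc must be ordered in this way. In [3], the upper bound in (4) is printed as $\bar s-1$, which lets an interval leave the spectrum. We work with (4), and Remark 1 proves the main theorem for the printed bound as well.

The central structural result of Bertero and Marenco [3, Theorem 3] describes the equations satisfied by all solutions. The published text omits the proof but indicates its plan. That plan computes the dimension of a flow polytope, and then applies a lemma on the coefficients of valid equations, which requires a large affinely independent family of solutions for each demand. We know of no other proof, so this plan is our point of comparison.

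Our proof needs no affinely independent families and no lemma on valid equations. It obtains each required direction by subtracting two solutions. Shifting and exchanging intervals in spare slots is a technique from the study of chromatic scheduling polytopes [4, 5], and the integrality of flows, which we reprove, is classical [1]. The simplification comes from using one construction for both routing and spectrum: a demand placed in the spare slots can take any route, without changing any other variable.

Section 2 contains the whole proof of the main theorem. Section 3 applies the same construction to the three facet theorems of [3] for explicit families, proving one and correcting the other two. Section 4 closes the paper.

## 2. The DR-AOV polytope

Let $P$ be the convex hull of the solutions, and let $s_{\min}$ be the least number of slots for which a solution exists. A *unit flow* of $d$ is a vector in $\mathbb R^E$ satisfying (1) for $d$, and a *route* is a binary unit flow. As the model permits, a route may contain cycles. A *circulation* is a vector in $\mathbb R^E$ with zero net inflow at every node.

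**Definition 1** ([3]). Let $L$ be the set of unordered pairs of demands whose routes share an arc in every solution. Let $E_d$ be the set of arcs $e$ such that $y_{de}=1$ in some solution.

**Lemma 1.** *Suppose that $d$ has a route. Every circulation $f$ supported on the union of the routes of $d$ is a linear combination of differences of such routes.*

*Proof.* Let $g$ be the average of all routes of $d$. For small $\varepsilon>0$, the unit flows $g^\pm:=g\pm\varepsilon f$ are nonnegative, and are at most $1$ on every arc with $g_e<1$.

Suppose $g_e=1$. The set of nodes reachable from $s(d)$ without using $e$ does not contain $t(d)$, and only $e$ leaves it. Hence every nonnegative unit flow is at least $1$ on $e$. As $g^+_e+g^-_e=2$, we get $g^+_e=1$.

Thus $g^+$ lies in the polytope of unit flows in $[0,1]^E$. The vertices of this polytope are routes: the fractional arcs of a nonintegral point form a graph with no node of degree one, so they contain an undirected cycle, along which the point can be perturbed in both directions. Therefore $\varepsilon f=g^+-g$ is a difference of two convex combinations of routes. ∎

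We now describe the construction. Fix a solution for $s_{\min}$ slots and translate it to the top of the spectrum. This *base solution* $z^0$ leaves the first $\bar s-s_{\min}$ slots free.

**Definition 2.** Let $i_1,\dots,i_r$ be distinct demands of total volume at most $\bar s-s_{\min}$. The *stack* $[i_1,\dots,i_r]$ is obtained from $z^0$ by moving these demands to abutting intervals, in this order, starting at slot $0$. For each pair containing a moved demand, the two $x$-variables are set to record the order of the intervals.

Every pair containing a moved demand satisfies $x_{ij}+x_{ji}=1$. Hence **a stack is a solution whatever routes the moved demands take**. Unless we say otherwise, they keep their routes from $z^0$.

**Theorem 1** ([3, Theorem 3]). *If $\bar s\ge s_{\min}+2\Delta$, then the affine hull of $P$ is defined by (1) and*

$$x_{ij}+x_{ji}=1\qquad ij\in L,\tag{5}$$

$$y_{de}=0\qquad d\in D,\ e\in E\setminus E_d.\tag{6}$$

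*This system is minimal once we omit, for each $d$, one equation (1) in each connected component of $(V,E_d)$.*

Components are taken in the undirected sense. Some omission is necessarily implicit in [3], since the equations (1) of each demand sum to zero.

*Proof.* The equations are valid by Definition 1, (2) and (3). Let $H$ be the solution space of the associated homogeneous system. Write $\mathbf l_i$ and $\mathbf x_{ij}$ for the unit vectors of the variables $l_i$ and $x_{ij}$. The $y_i$-part of a vector in $H$ is a circulation supported on $E_i$. By Lemma 1, $H$ is therefore contained in the span of the following *generators*:

- (a) $\mathbf l_i$, for $i\in D$;
- (b) the differences of two routes of $i$, placed in the coordinates $y_i$, for $i\in D$;
- (c) $\sigma_{ij}:=\mathbf x_{ij}-\mathbf x_{ji}$, for $i\ne j$;
- (d) $\mathbf x_{ij}$, for $i\ne j$ with $ij\notin L$.

It suffices to obtain each generator from differences of solutions.

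- (a) *Shift.* In $[i]$, raise $l_i$ by one. There is room, since $v(i)+1\le2\Delta$.
- (b) *Reroute.* In $[i]$, give $i$ each of the two routes in turn.
- (c) *Swap.* We have $[i,j]-[j,i]=\sigma_{ij}+v(i)\,\mathbf l_j-v(j)\,\mathbf l_i$, and (a) removes the last two terms.
- (d) *Drop.* Since $ij\notin L$, the two demands have arc-disjoint routes. Use these in $[i,j]$, and then change $x_{ij}$ from $1$ to $0$.

This determines the affine hull. For minimality, the equations (5) and (6) involve pairwise disjoint sets of variables. Modulo (6), a combination of the left-hand sides of (1) for $d$ vanishes exactly when its multipliers agree at the two ends of each arc of $E_d$. So the only dependencies come from summing over components of $(V,E_d)$, and the stated omissions remove them. ∎

Subtracting the number of equations from the $|D||E|+|D|^2$ variables gives the dimension.

**Corollary 1.** *If $\bar s\ge s_{\min}+2\Delta$ and $(V,E_d)$ has $c_d$ components, then*

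$$\dim P=|D|^2-|L|+\sum_{d\in D}\bigl(|E_d|-|V|+c_d\bigr).$$

This agrees with [3, Corollary 1] exactly when every $c_d$ equals $1$. That is the case if $G$ is connected and contains the reverse of each arc, since any unused pair of opposite arcs can be added to a route. In general the term $c_d$ is needed. For a single demand from $1$ to $2$ on the path $1\to2\to3$, the dimension is $1$, while the formula of [3] gives $0$.

**Remark 1.** Theorem 1 and Corollary 1 also hold for the printed bound $l_d\le\bar s-1$, with $s_{\min}$, $L$ and $E_d$ defined from that model.

To see this, let $s'\ge1$ be the least feasible number of slots in that model. Translate a solution for $s'$ slots down until some $l_{d_0}$ is $0$. By (3), every $d\ne d_0$ satisfies $l_d+v(d)\le s'$. Hence the solution fits in $\max\{s',\Delta\}$ slots, and only $d_0$ can have volume greater than $s'$.

If $\bar s\ge s'+2\Delta$, using this solution as the base leaves at least $\Delta+\min\{s',\Delta\}$ free slots. This number is at least $v(i)+1$ and at least $v(i)+v(j)$ for $i\ne j$, which is all the room the four moves use.

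## 3. Valid inequalities

Theorem 1 does not depend on this section. Here we perform the four moves inside a face of $P$.

Assume $\bar s\ge s_{\min}+2\Delta$. Consider a valid inequality that has a nonzero coefficient on $l_d$ and is tight at some solution, and let $F$ be its face. Let $W\subseteq H$ be the span of $\mathbf l_d$ and the differences of tight solutions. Since $\mathbf l_d$ is not parallel to $F$, we have $\dim W=\dim F+1$. Thus $F$ is a facet if and only if $W=H$. This gives two tests:

- $F$ is a facet if $W$ contains all the generators.
- $F$ is not a facet if the tight solutions satisfy an equation in $x$ alone that some solution violates.

### 3.1. Relation to covering cliques

Let $N(d)$ be the neighborhood of $d$ in the *conflict graph* $(D,L)$. All cliques below are cliques of this graph and may be empty. Following [3, 5], a clique $K\subseteq A$ *covers* $A$ if $v(j)\le v(K\setminus N(j))$ for all $j\in A\setminus K$.

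In interval coloring, this condition lets $j$ use the same slots as the members of $K\setminus N(j)$. In RSA, a single route of $j$ must avoid all the demands with which it shares slots. This leads to the following notion.

**Definition 3.** A clique $K$ *hides* a demand $j\notin K$ if there are a set $T\subseteq K$ with $v(T)\ge v(j)$, and routes for the demands in $T\cup\{j\}$, such that the route of $j$ is arc-disjoint from each of the others.

In that case, choose $T$ minimal, so that $v(T)<v(j)+\Delta\le2\Delta$. Form a *block* $B_j$ with these routes as follows. Put the members of $T$ in abutting intervals, with $x$ recording their order. Start $j$ at the same slot as the first of them, and set $x_{jk}=x_{kj}=0$ for $k\in T$. The block can be used in a stack as a single item of volume $v(T)$.

### 3.2. Families of facets

The two clique families below originate in [5, 6] and were carried over to RSA in [3].

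**Theorem 2.** *Let $\bar s\ge s_{\min}+3\Delta$, and let $K\subseteq N(d)$ be a clique. The single clique inequality*

$$l_d\ge\sum_{k\in K}v(k)\,x_{kd}\tag{7}$$

*is valid. It induces a facet if and only if $K$ hides every demand outside $K\cup\{d\}$.*

*Proof.* The slack of (7) counts the slots below $d$ that no member of $K$ occupies. So (7) is valid, and every stack beginning with $d$ is tight.

Let $j\notin K\cup\{d\}$. If a tight solution has $x_{jd}=1$, then every slot of $j$ is occupied by a member of $K$. These members have total volume at least $v(j)$, and their routes avoid that of $j$. Hence, if $K$ does not hide $j$, all tight solutions satisfy $x_{jd}=0$. The stack $[j,d]$ violates this equation, which proves necessity.

For sufficiency, the four moves in $[d,i]$ and $[d,i,j]$ put all generators not involving $d$ in $W$. In particular, $W$ contains every $\mathbf l_i$, and we ignore the $l$-coordinates from now on. Rerouting in $[d]$ gives (b) for $d$, and dropping in $[d,j]$ gives $\mathbf x_{dj}$ for $dj\notin L$. For $k\in K$, the difference $[d,k]-[k,d]$ gives $\sigma_{dk}$. For $j\notin K\cup\{d\}$, the difference $[d,B_j]-[B_j,d]$ gives $\sigma_{dj}+\sum_{k\in T}\sigma_{dk}$, and hence $\sigma_{dj}$. Finally, $\mathbf x_{jd}=\mathbf x_{dj}-\sigma_{dj}\in W$ for $dj\notin L$. ∎

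The reflection $l_i\mapsto\bar s-v(i)-l_i$, $x_{ij}\leftrightarrow x_{ji}$, noted in [3], maps solutions bijectively to solutions. Theorem 2 therefore also holds for the opposite inequality $l_d+v(d)\le\bar s-\sum_{k\in K}v(k)x_{dk}$.

**Theorem 3.** *Let $\bar s\ge s_{\min}+4\Delta$, let $dd'\in L$, and let $K\subseteq N(d)\cap N(d')$ be a clique. The double clique inequality*

$$l_d+v(d)+\sum_{k\in K}v(k)(x_{dk}-x_{d'k})\le l_{d'}+(\bar s-v(K))\,x_{d'd}\tag{8}$$

*is valid. It induces a facet if and only if $K$ hides every demand in $(N(d)\cap N(d'))\setminus K$.*

*Proof.* Order the slots cyclically, and call the slots after $d$ and before $d'$ the *gap*. Its size is $l_{d'}-l_d-v(d)+\bar s\,x_{d'd}$. For $j\in N(d)\cap N(d')$, the expression $h_j:=x_{dj}-x_{d'j}+x_{d'd}$ equals $1$ if $j$ lies in the gap, and $0$ otherwise. So the slack of (8) counts the slots of the gap that no member of $K$ occupies. This proves validity, and shows that solutions with an empty gap are tight.

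Let $j\in(N(d)\cap N(d'))\setminus K$. As in Theorem 2, a tight solution with $j$ in the gap shows that $K$ hides $j$. If $K$ does not hide $j$, then all tight solutions satisfy $h_j=0$, which $[d,j,d']$ violates. This proves necessity.

For sufficiency, the four moves in $[d,d',i]$ and $[d,d',i,j]$ give all generators involving neither $d$ nor $d'$. In $[d,d']$, rerouting gives (b) for both demands, and shifting them together gives $\mathbf l_d+\mathbf l_{d'}$. We may again ignore the $l$-coordinates.

Let $j\ne d,d'$. Dropping in $[d,d',j]$ and $[j,d,d']$ gives the generators (d) for the pairs $dj$ and $d'j$, in both directions. Subtracting these two stacks gives $\sigma_{dj}+\sigma_{d'j}$, so it is enough to obtain one summand.

- If $j\notin N(d)\cap N(d')$, one summand is a difference of generators (d).
- If $j\in K$, then $[d,j,d']-[j,d,d']$ gives $\sigma_{dj}$.
- Otherwise, $[d,B_j,d']-[B_j,d,d']$ gives $\sigma_{dj}+\sum_{k\in T}\sigma_{dk}$, and hence $\sigma_{dj}$.

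Only $\sigma_{dd'}$ remains. Starting from $[d',d]$, lower all demands other than $d,d'$ by $v(d)$ slots, move $d$ to the top of the spectrum, and update the $x$-variables involving $d$. The resulting solution $z^*$ has an empty gap. The vector $z^*-[d,d']\in W$ has a nonzero $x_{dd'}$-coordinate, so it supplies the last generator. ∎

**Example 1.** Let $G$ have arcs $12,23,24,35,45,56$, and take the following demands.

| Demand | $d$ | $d'$ | $k_1$ | $k_2$ | $j$ |
|---|---|---|---|---|---|
| Source, target | 1, 6 | 1, 6 | 1, 3 | 1, 4 | 2, 6 |
| Volume | 1 | 1 | 1 | 1 | 2 |

Let $\bar s\ge s_{\min}+4\Delta$. The demands $d,d',k_1,k_2$ always share arc $12$, and $d,d',j$ always share arc $56$. Demand $j$ can avoid either $k_1$ or $k_2$, so $jk_1,jk_2\notin L$. Hence $K=\{k_1,k_2\}$ covers $N(d)\cap N(d')=\{k_1,k_2,j\}$. However, $j$ cannot avoid both at once. So $K$ does not hide $j$, and (8) does not induce a facet.

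After deleting $d'$, the clique $K$ covers $N(d)$, and (7) fails to induce a facet for the same reason. Thus Theorems 7 and 8 and Corollary 2 of [3] do not hold as stated.

The printed bound on $l_d$ does not change this conclusion. By the translation in Remark 1, for $\bar s\ge\Delta$ each solution of that model is an upward translate of one of ours. Upward translation does not decrease the slack of (7) or (8), so the tight solutions still satisfy $x_{jd}=0$ or $h_j=0$, respectively.

The facet theorem for constraints (3) holds as stated.

**Theorem 4** ([3, Theorem 6]). *If $L=\emptyset$ and $\bar s\ge s_{\min}+3\Delta$, then each inequality (3) induces a facet of $P$.*

*Proof.* A stack in which $d'$ immediately follows $d$ is tight. Rerouting in $[d,d']$ and $[d,d',j]$ gives all generators (b). Shifting both demands in $[d,d']$ gives $\mathbf l_{d'}\in W$. Dropping in $[d,d',j]$ and $[j,d,d']$ gives the generators (d) with exactly one index in $\{d,d'\}$.

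Now let $i,j\notin\{d,d'\}$ be distinct. If their routes in $z^0$ are arc-disjoint, changing $x_{ij}$ to $0$ in $[d,d',i]$ gives $\mathbf x_{ij}$. Otherwise we may assume $x_{ji}=1$ in $z^0$, after reflecting the base solution within the top $s_{\min}$ slots if necessary. Fix arc-disjoint routes for $i$ and $j$, each to be used whenever its demand is moved. Let $B$ be the block in which $i$ and $j$ start at the same slot, with $x_{ij}=x_{ji}=0$. All other coordinates cancel in

$$[d,d',i]+[d,d',j]-[d,d']-[d,d',B]=\mathbf x_{ij}+\mathbf x_{ji}-\mathbf x_{ji},$$

so again $\mathbf x_{ij}\in W$. For each $i\ne d,d'$, the difference $[d,d',i]-[d,d']$ now gives $\mathbf l_i$.

Finally, take $z^*$ from the previous proof, with arc-disjoint routes for $d$ and $d'$. It is feasible and tight with either value of $x_{d'd}$, which gives $\mathbf x_{d'd}$. Then $z^*-[d,d']$ gives $\mathbf x_{dd'}$. As $L=\emptyset$, the generators (c) are differences of generators (d). ∎

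## 4. Concluding remarks

Every variable of the DR-AOV model involves at most two demands, and $2\Delta$ spare slots let any two demands move independently of the rest. Together with Lemma 1, this determines the affine hull.

For the clique inequalities, the conflict graph does not carry enough information, because it only records whether demands can avoid each other in pairs. If every demand has a unique route, $K$ hides $j$ exactly when $v(j)\le v(K\setminus N(j))$, and Theorem 3 then recovers [3, Theorem 8]. When hiding fails, it would be useful to lift (7) and (8) to facets. We leave this question open.

## References

[1] Ahuja, R.K., Magnanti, T.L., Orlin, J.B., 1993. Network Flows: Theory, Algorithms, and Applications. Prentice Hall.

[2] Bertero, F., Bianchetti, M., Marenco, J., 2018. Integer programming models for the routing and spectrum allocation problem. TOP 26, 465–488.

[3] Bertero, F., Marenco, J., 2025. An initial polyhedral study of the DR-AOV formulation for the routing and spectrum allocation problem. Procedia Computer Science 273, 102–109.

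[4] Marenco, J., Wagler, A., 2006. On the combinatorial structure of chromatic scheduling polytopes. Discrete Applied Mathematics 154, 1865–1876.

[5] Marenco, J., Wagler, A., 2007. Chromatic scheduling polytopes coming from the bandwidth allocation problem in point-to-multipoint radio access systems. Annals of Operations Research 150, 159–175.

[6] Marenco, J., Wagler, A., 2009. Facet-inducing inequalities for chromatic scheduling polytopes based on covering cliques. Discrete Optimization 6, 64–78.
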